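\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lag}{\mathcal{L}}
\DeclareMathOperator{\dom}{dom}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}
\newtheorem{exm}{Example}
\newtheorem{defn}{Definition}

\begin{document}

\title{An Elementary Proof of Strong Duality for\\
Optimization Problems with Gauge Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Yamanaka and Yamashita established strong duality between a convex problem
built from gauge and linear functions and a dual written with polar functions.
Their proof quotes the Lagrangian duality theorem and then identifies the two
duals by a case analysis. We give a short proof that quotes no theorem.
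A scaling argument replaces the case analysis, and an induction on the number
of constraints produces the multipliers, each as a supremum of ratios.
Separation, conjugate functions and compactness are not used.
The gauges may be extended-valued and need not be lower semi-continuous,
and affine inequalities may be active at the Slater point.
We also give short proofs of primal recovery and of the equivalence with the
Lagrangian dual in the nonconvex case.
\end{abstract}


\section{Introduction}

We consider the \emph{gauge optimization} problem with linear terms~\cite{YY}:
\begin{equation}\label{eq:P}
\begin{array}{rl}
\min          & c^T x + d^T \G(x) \\
\mathrm{s.t.} & A x = b, \\
              & H x + K \G(x) \leq p, \\
              & x \in \dom \G,
\end{array}
\tag{P}
\end{equation}
where $c\in\R^n$, $d\in\R^m$, $b\in\R^k$, $p\in\R^\ell$, and $A$, $H$, $K$ are
matrices of matching sizes. The index sets $I_1,\dots,I_m$ partition
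$\{1,\dots,n\}$, and $\G(x):=(g_1(x_{I_1}),\dots,g_m(x_{I_m}))^T$.
Each $g_i$ is a \emph{gauge}: a convex function with values in $[0,\infty]$
such that $g_i(0)=0$ and $g_i(tz)=tg_i(z)$ for $t>0$.
The dual of~\eqref{eq:P} is
\begin{equation}\label{eq:D}
\begin{array}{rl}
\max          & b^T u - p^T v \\
\mathrm{s.t.} & \G^\circ(A^T u - H^T v - c) - K^T v \leq d, \\
              & v \geq 0,
\end{array}
\tag{D}
\end{equation}
with the polar $\G^\circ$ of Definition~\ref{def:polar} below.

Duality for minimizing a gauge over a convex set goes back to
Freund~\cite{F1987}, and was developed by Friedlander et al.~\cite{FMP2014} and
Aravkin et al.~\cite{ABD2018}. Problem~\eqref{eq:D} differs from their gauge
dual. It comes from the work of Yamanaka and Yamashita~\cite{YY2018} on
positively homogeneous optimization. The same authors then obtained strong
duality~\cite[Theorem~3]{YY}: if $d$ and $K$ are nonnegative, the Slater
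constraint qualification holds and \eqref{eq:P} has an optimal solution, then
\eqref{eq:D} has an optimal solution with the same value.

Their proof has two parts. The first is the Lagrangian duality theorem, which
they quote. In Rockafellar's book~\cite[Theorems~20.2, 21.2 and~28.2]{R1970},
this theorem is derived from a theorem of the alternative, which in turn rests
on a separation theorem for polyhedral sets. The second part identifies the
Lagrangian dual with~\eqref{eq:D}. For each $(u,v)$ that violates the polar
constraint, \cite[Lemma~2]{YY} constructs points along which the Lagrangian
tends to $-\infty$. The construction depends on whether a polar value is zero,
finite and positive, or infinite, and two of these cases split further.
A shorter argument for the second part, due to a reviewer, appears
in~\cite[Appendix~A]{YY}. It uses the formula for the conjugate of a gauge
from~\cite{FMP2014}. It also divides by the entries of $d+K^Tv$, so that zero
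entries would need separate treatment.

In this paper, we simplify both parts. For the second, we read the polar
constraint as an inequality valid for all $x$ (Lemma~\ref{lem:polar}), so
infeasible dual points never have to be examined. For the first, we find the
multipliers one at a time by comparing two families of ratios
(Lemma~\ref{lem:mult}). These two lemmas and a few lines in
Section~\ref{sec:go}, ending with Theorem~\ref{thm:sd}, form the entire proof.

The statements of both lemmas are classical. Lemma~\ref{lem:polar} is the
equivalence of the two usual descriptions of a polar~\cite[Section~15]{R1970},
and Lemma~\ref{lem:mult} is the convex Farkas lemma. Our induction is modeled
on inductive proofs of the linear Farkas lemma, such as that of
Bartl~\cite{B2012} (see also~\cite[Section~4]{DK}). The comparison of ratios is
the one-dimensional extension step in the usual proof of the Hahn--Banach
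theorem. Basu et al.~\cite[Theorem~5.2]{BMR} proved Slater's theorem without
separation, for strictly feasible inequalities, through a theory of
Fourier--Motzkin elimination for semi-infinite systems. Our contribution is to
combine the induction and the ratio step into one short argument, which handles
equalities, active affine inequalities and extended-valued gauges together and
leads directly to~\eqref{eq:D}.

Section~\ref{sec:pre} contains the two lemmas. Section~\ref{sec:go} proves
strong duality and then turns to optimality conditions and primal recovery.
Section~\ref{sec:pho} treats nonconvex positively homogeneous problems, and
Section~\ref{sec:conclusion} gives some closing remarks.

As for notation, $x_I$ is the subvector of $x$ indexed by $I$, and $A_I$
consists of the corresponding columns of $A$. Inequalities between vectors are
entrywise. The set $\dom\G$ consists of the points where every entry of $\G$ is
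finite; it is a convex cone containing the origin. Results of~\cite{YY} are
numbered as in its revision of December 2020.


\section{Polar functions and convex inequality systems}
\label{sec:pre}

In this section, we prove the two facts on which strong duality rests.
We begin with polar functions.

\begin{defn}(Polar functions)\label{def:polar}
The polar of $g_i$ is
\[
g_i^\circ(y):=\sup\{y^Tz \mid g_i(z)\leq 1\},
\]
and the polar of $\G$ is
$\G^\circ(\alpha):=(g_1^\circ(\alpha_{I_1}),\dots,g_m^\circ(\alpha_{I_m}))^T$.
\end{defn}

Note that $\G^\circ\geq0$, since $z=0$ is allowed in the supremum.

\begin{lem}\label{lem:polar}
Let $\alpha\in\R^n$ and $\beta\in\R^m$ with $\beta\geq0$. Then,
$\G^\circ(\alpha)\leq\beta$ if and only if
\begin{equation}\label{eq:valid}
\alpha^Tx\leq\beta^T\G(x)\quad\mbox{for all } x\in\dom\G.
\end{equation}
\end{lem}

\begin{proof}
Let $\G^\circ(\alpha)\leq\beta$ and $x\in\dom\G$. For every $t>g_i(x_{I_i})$ we
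have $g_i(x_{I_i}/t)\leq1$, and hence $\alpha_{I_i}^Tx_{I_i}\leq\beta_it$.
Letting $t\downarrow g_i(x_{I_i})$ and summing over $i$ gives~\eqref{eq:valid}.
Conversely, \eqref{eq:valid} applied to vectors that vanish outside $I_i$ gives
$\alpha_{I_i}^Tx_{I_i}\leq\beta_i$ whenever $g_i(x_{I_i})\leq1$.
\end{proof}

Next we consider multipliers. We need only the following property of relative
interior points.

\begin{defn}(Inner points)
A point $\bar x$ of a convex set $C$ is an inner point of $C$ if, for each
$x\in C$, the point $x_\varepsilon:=\bar x+\varepsilon(\bar x-x)$ belongs to
$C$ for all sufficiently small $\varepsilon>0$.
\end{defn}

A relative interior point is inner, because $x_\varepsilon$ lies in the affine
hull of $C$ and tends to $\bar x$ as $\varepsilon\to0$.

\begin{lem}\label{lem:mult}
Let $\bar x$ be an inner point of a convex set $C$, and let
$f,h_1,\dots,h_r\colon C\to\R$ be convex. Suppose that each $h_j$ satisfies one
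of the following conditions:
\begin{itemize}
\item[(a)] $h_j(\bar x)<0$,
\item[(b)] $h_j(\bar x)=0$ and $h_j$ is affine on $C$.
\end{itemize}
Suppose also that $f\geq0$ at every point of $C$ where all $h_j\leq0$. Then,
there exist $\lambda_1,\dots,\lambda_r\geq0$ such that
$f+\sum_{j=1}^r\lambda_jh_j\geq0$ on $C$.
\end{lem}

\begin{proof}
We use induction on $r$, for all sets $C$ at once. The case $r=0$ is trivial.
Let $r\geq1$ and write $h:=h_r$. We may assume that some $w\in C$ satisfies
\begin{equation}\label{eq:w}
f(w)<0,\qquad h_j(w)\leq0\quad(j<r),
\end{equation}
since otherwise we take $\lambda_r=0$ and apply the induction hypothesis.
The assumption on $f$ then forces $h(w)>0$.

Let $C':=\{x\in C\mid h(x)\leq0\}$ if $h$ satisfies (a), and
$C':=\{x\in C\mid h(x)=0\}$ if it satisfies (b). Then $\bar x$ is an inner
point of the convex set $C'$, and $h$ is negative somewhere on $C$.
Indeed, under (a), convexity keeps $h$ negative on an initial part of every
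segment in $C$ that starts at $\bar x$. Under (b), we have
$h(x_\varepsilon)=-\varepsilon h(x)$, which is zero for $x\in C'$ and negative
for $x=w$.

The induction hypothesis on $C'$ gives $\lambda_1,\dots,\lambda_{r-1}\geq0$
such that the convex function $F:=f+\sum_{j<r}\lambda_jh_j$ is nonnegative
on~$C'$. If $x,z\in C$ and $h(x)>0>h(z)$, then the convex combination
$(h(x)z-h(z)x)/(h(x)-h(z))$ lies in $C'$. Convexity of $F$ therefore gives
$h(x)F(z)-h(z)F(x)\geq0$, that is,
\begin{equation}\label{eq:ratio}
-\frac{F(x)}{h(x)}\leq-\frac{F(z)}{h(z)}.
\end{equation}
Let $\lambda_r$ be the supremum of the left-hand side over all $x\in C$ with
$h(x)>0$. It is finite because a point $z$ exists, and positive because
$h(w)>0$ and $F(w)<0$ by~\eqref{eq:w}. Now $F+\lambda_rh\geq0$ holds where
$h>0$ by the definition of $\lambda_r$, where $h<0$ by~\eqref{eq:ratio}, and
where $h=0$ because such points lie in~$C'$.
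\end{proof}


\section{Gauge optimization problems and their duality}
\label{sec:go}

We now return to problems~\eqref{eq:P} and~\eqref{eq:D}.
For $(u,v)\in\R^k\times\R^\ell$, put
\[
\alpha:=A^Tu-H^Tv-c,\qquad \beta:=d+K^Tv,
\]
so that the constraints of~\eqref{eq:D} read $\G^\circ(\alpha)\leq\beta$ and
$v\geq0$. For $x\in\dom\G$, collecting terms gives
\begin{equation}\label{eq:L}
\begin{split}
\Lag(x,u,v)&:=c^Tx+d^T\G(x)+u^T(b-Ax)+v^T(Hx+K\G(x)-p)\\
&\phantom{:}=b^Tu-p^Tv+\beta^T\G(x)-\alpha^Tx.
\end{split}
\end{equation}

\begin{prop}\label{prop:wd}(Weak duality)
If $x$ is feasible for~\eqref{eq:P} and $(u,v)$ is feasible for~\eqref{eq:D},
then $c^Tx+d^T\G(x)\geq b^Tu-p^Tv$.
\end{prop}

\begin{proof}
Feasibility gives $c^Tx+d^T\G(x)\geq\Lag(x,u,v)$ and
$\beta\geq\G^\circ(\alpha)\geq0$. By Lemma~\ref{lem:polar} and~\eqref{eq:L},
$\Lag(x,u,v)\geq b^Tu-p^Tv$.
\end{proof}


\subsection{Strong duality}

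We work under the two hypotheses of~\cite[Theorem~3]{YY}.

\begin{asm}\label{asm:conv}
The vector $d$ and the matrix $K$ have no negative entries.
\end{asm}

\begin{asm}\label{asm:slater}(Slater constraint qualification)
Some feasible point $\bar x$ of~\eqref{eq:P} lies in the relative interior of
$\dom\G$ and satisfies strictly each inequality of $Hx+K\G(x)\leq p$ whose
left-hand side is not affine on $\dom\G$.
\end{asm}

The paper~\cite{YY} does not spell out the Slater condition.
Assumption~\ref{asm:slater} is the weaker of its two standard forms, so we also
cover the form in which every inequality must be strict. When the gauges are
finite-valued, the relative interior requirement is automatic.

\begin{thm}\label{thm:sd}(Strong duality)
Suppose that Assumptions~\ref{asm:conv} and~\ref{asm:slater} hold, and that the
optimal value $\nu$ of~\eqref{eq:P} is finite. Then, \eqref{eq:D} has an
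optimal solution $(u,v)$, and $b^Tu-p^Tv=\nu$. In particular, this holds
whenever \eqref{eq:P} has an optimal solution $x^*$, and then
$c^Tx^*+d^T\G(x^*)=b^Tu-p^Tv$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:mult} with $C=\dom\G$ and $f(x)=c^Tx+d^T\G(x)-\nu$, taking
as the $h_j$ the entries of $b-Ax$, $Ax-b$ and $Hx+K\G(x)-p$. These functions
are convex by Assumption~\ref{asm:conv}, and each $h_j$ satisfies (a) or (b) by
Assumption~\ref{asm:slater}. Let $u^+,u^-,v\geq0$ be the three groups of
multipliers, and put $u:=u^+-u^-$. By~\eqref{eq:L},
\[
b^Tu-p^Tv+\beta^T\G(x)-\alpha^Tx\geq\nu\quad\mbox{for all } x\in\dom\G.
\]
Setting $x=0$ gives $b^Tu-p^Tv\geq\nu$. Replacing $x$ by $tx$, dividing by $t$
and letting $t\to\infty$ gives~\eqref{eq:valid}. Since $\beta=d+K^Tv\geq0$,
Lemma~\ref{lem:polar} shows that $(u,v)$ is feasible for~\eqref{eq:D}.
By Proposition~\ref{prop:wd}, no feasible point of~\eqref{eq:D} has value
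above~$\nu$. Hence $(u,v)$ is optimal, with value~$\nu$.
\end{proof}

Note that a reader who quotes the Lagrangian duality theorem, as~\cite{YY}
does, obtains the displayed inequality at once and can skip
Lemma~\ref{lem:mult}. The following standard example shows that the relative
interior has to be part of the Slater condition, even for closed gauges.

\begin{exm}
Let $m=1$, and let $g_1$ be zero on the cone
$Q:=\{x\in\R^3\mid (x_1^2+x_2^2)^{1/2}\leq x_3\}$ and $\infty$ elsewhere.
Minimize $x_1$ subject to $x_2-x_3=0$ and $x\in Q$. Every feasible point has
$x_1=0$ and is optimal, and there is no constraint $Hx+K\G(x)\leq p$ to be made
strict. However, $\alpha=(-1,u,-u)^T$ has a positive inner product with
$(-1,u,\sqrt{1+u^2})^T\in Q$. Thus $g_1^\circ(\alpha)=\infty$ for every $u$,
and \eqref{eq:D} is infeasible.
\end{exm}


\subsection{Optimality conditions}

The conditions of~\cite[Theorems~4 and~5]{YY} now follow by the computation
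given there, which we record as one identity.

\begin{cor}(Optimality conditions)
Feasible points $x$ of~\eqref{eq:P} and $(u,v)$ of~\eqref{eq:D} are both
optimal if
\[
(\beta-\G^\circ(\alpha))^T\G(x)=0,\quad
v^T(p-Hx-K\G(x))=0,\quad
\G^\circ(\alpha)^T\G(x)-\alpha^Tx=0.
\]
Under Assumptions~\ref{asm:conv} and~\ref{asm:slater}, the converse also holds.
\end{cor}

\begin{proof}
The three left-hand sides are nonnegative, the last by Lemma~\ref{lem:polar}
with $\G^\circ(\alpha)$ in place of $\beta$. By~\eqref{eq:L}, their sum is
$c^Tx+d^T\G(x)-(b^Tu-p^Tv)$. The two claims follow from
Proposition~\ref{prop:wd} and Theorem~\ref{thm:sd}, respectively.
\end{proof}


\subsection{Primal recovery}

Let $(u,v)$ be feasible for~\eqref{eq:D}, and suppose that $\hat x\in\R^n$
attains the suprema defining $\G^\circ(\alpha)$, that is,
\begin{equation}\label{eq:att}
g_i(\hat x_{I_i})\leq1,\qquad
\alpha_{I_i}^T\hat x_{I_i}=g_i^\circ(\alpha_{I_i}),\qquad i=1,\dots,m.
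\end{equation}
Then $(A_{I_i}\hat x_{I_i},-H_{I_i}\hat x_{I_i})$ is a subgradient of
$g_i^\circ(\alpha_{I_i})$ as a function of $(u,v)$. Given multipliers
$\lambda\in\R^m$ and $\mu\in\R^\ell$ with $\lambda,\mu\geq0$, put
$x^*_{I_i}:=\lambda_i\hat x_{I_i}$. For these subgradients, the
Karush--Kuhn--Tucker conditions of~\eqref{eq:D} become
\begin{equation}\label{eq:kkt}
Ax^*=b,\quad Hx^*+K\lambda+\mu=p,\quad
\lambda^T(\beta-\G^\circ(\alpha))=0,\quad \mu^Tv=0.
\end{equation}

\begin{thm}\label{thm:rec}(Primal recovery)
Suppose that Assumption~\ref{asm:conv}, \eqref{eq:att} and~\eqref{eq:kkt} hold.
Then, $x^*$ is optimal for~\eqref{eq:P}.
\end{thm}

\begin{proof}
By~\eqref{eq:att}, $\G(x^*)\leq\lambda$, so $x^*$ is feasible by~\eqref{eq:kkt}
and Assumption~\ref{asm:conv}. Moreover,
$\alpha^Tx^*=\lambda^T\G^\circ(\alpha)=\lambda^T\beta$. Expanding $\alpha$ and
$\beta$ in this equality, we get
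\[
c^Tx^*+d^T\G(x^*)\leq c^Tx^*+d^T\lambda
=u^TAx^*-v^T(Hx^*+K\lambda)=b^Tu-p^Tv.
\]
Proposition~\ref{prop:wd} completes the proof.
\end{proof}

This is the optimality assertion of~\cite[Theorem~6]{YY}, without its
hypothesis that $g_i(\hat x_{I_i})=1$ whenever $\lambda_i\neq0$. We take
$\hat x$ as given, whereas~\cite{YY} obtains it from a subdifferential formula
for closed gauges that vanish only at the origin. In that step the subgradient
should be taken jointly in $(u,v)$, since two partial subgradients need not
come from the same~$\hat x$.


\section{Duality for positively homogeneous optimization}
\label{sec:pho}

The proof of Theorem~\ref{thm:sd} bypasses the equivalence of the two
duals~\cite[Lemma~2 and Theorem~2]{YY}. That result also covers nonconvex
problems, and we show here that it too follows from Lemma~\ref{lem:polar}.

Let $\Psi(x):=(\psi_1(x_{I_1}),\dots,\psi_m(x_{I_m}))^T$, where each $\psi_i$
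has all the properties of a gauge except possibly convexity. Define
$\Psi^\circ$ as in Definition~\ref{def:polar}. The proof of
Lemma~\ref{lem:polar} does not use convexity, so the lemma holds for $\Psi$.
Consider~\eqref{eq:P} with $\Psi$ in place of $\G$ and with the equality
constraint $Ax+B\Psi(x)=b$, where $B\in\R^{k\times m}$. We keep $\alpha$ as
before and now put $\beta:=d-B^Tu+K^Tv$. The dual of~\cite{YY2018,YY} maximizes
$b^Tu-p^Tv$ subject to $\Psi^\circ(\alpha)\leq\beta$ and $v\geq0$. As
in~\eqref{eq:L}, the Lagrangian dual maximizes
\[
\omega(u,v):=b^Tu-p^Tv+\inf_{x\in\dom\Psi}\{\beta^T\Psi(x)-\alpha^Tx\}
\]
subject to $v\geq0$. The following condition is~\cite[Assumption~2]{YY}.

\begin{asm}\label{asm:pho}
Each index $i$ satisfies at least one of these conditions:
\begin{itemize}
\item[(i)] $d_i\geq0$, the $i$-th column of $B$ is zero, and that of $K$ is
nonnegative,
\item[(ii)] $\psi_i$ is finite-valued and not identically zero.
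\end{itemize}
\end{asm}

\begin{thm}(Equivalence of the duals)
Suppose that Assumption~\ref{asm:pho} holds, and let $v\geq0$. Then,
$\omega(u,v)=b^Tu-p^Tv$ if $\Psi^\circ(\alpha)\leq\beta$, and
$\omega(u,v)=-\infty$ otherwise. Hence the two duals have the same optimal
value and, unless this value is $-\infty$, the same optimal solutions.
\end{thm}

\begin{proof}
By homogeneity, the infimum in $\omega$ is $0$ if \eqref{eq:valid} holds for
$\Psi$, and $-\infty$ otherwise. By Lemma~\ref{lem:polar}, it suffices to check
that $\Psi^\circ(\alpha)\leq\beta$ and~\eqref{eq:valid} each imply
$\beta\geq0$. The former does because $\Psi^\circ\geq0$. Assume the latter.
Under (i), $\beta_i\geq0$ follows from $v\geq0$. Under (ii), choose $x$
vanishing outside $I_i$ with $\psi_i(x_{I_i})>0$. Adding~\eqref{eq:valid} at
$x$ and at $-x$ gives $0\leq\beta_i(\psi_i(x_{I_i})+\psi_i(-x_{I_i}))$, so
$\beta_i\geq0$.
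\end{proof}


\section{Conclusion}
\label{sec:conclusion}

We derived the strong duality theorem of Yamanaka and Yamashita directly from
the definitions. Convexity produces the multipliers, one constraint at a time.
Homogeneity then turns the resulting inequality into the dual value, at the
origin, and into dual feasibility, along rays. Neither step uses the dimension
of the space. The same proof therefore applies to gauges on arbitrary real
vector spaces with finitely many constraints, provided that polars are taken on
the algebraic dual and the Slater point is an inner point of the domain.


\end{document}
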